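# Sparse Fourier Recovery in $s\cdot\mathrm{polylog}(N)$ Arithmetic Operations for Every Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce a randomized hard thresholding algorithm for the recovery of a vector $\mathbf x\in\mathbb C^N$ from nonadaptive samples of its discrete Fourier transform. For every length $N$ and every fixed $\mathbf x$, it returns with high probability an $s$-sparse vector whose $\ell_2$ error is at most $1+\varepsilon$ times the best $s$-term error. It uses $\varepsilon^{-2}s\,\mathrm{polylog}(N)$ samples and exact arithmetic operations. There is no assumption on the shape or dynamic range of $\mathbf x$, no additive error term, and no prior knowledge of the noise level. The main ingredient is an index selection step based on the zeros of a random polynomial. It reduces an arbitrary dynamic range to a polynomial one in about $\log_2 s$ iterations.

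## 1 Compressive Sensing and the Dynamic Range

We study the reconstruction of a vector $\mathbf x\in\mathbb C^N$, indexed by $\mathbb Z_N$, from a few entries of $\mathbf y=\mathbf F\mathbf x$, where
$$y_t=\sum_{j\in\mathbb Z_N}x_j\omega^{jt},\qquad \omega=e^{2\pi\mathrm i/N}.$$

Iterative methods find the large entries of $\mathbf x$ first, because these mask the small ones. Their cost therefore depends on the shape of $\mathbf x$. For Hard Thresholding Pursuit (HTP) [Fou11], $O(s)$ iterations suffice for all $s$-sparse vectors under a restricted isometry condition [BFH16]. Bouchot [Bou14] sought to bring this count down to about $\log_2s$, and obtained polylogarithmic bounds for power-law and almost flat vectors. The underlying question is whether stable recovery is possible in logarithmically many cheap iterations for every shape.

For Fourier measurements the question takes a sharp form. In the idealized setting of an exactly $s$-sparse vector, Prony's method needs $s\,\mathrm{polylog}(N)$ operations whatever the magnitudes, but it can amplify errors exponentially. In the realistic setting, sparse Fourier transforms come within a constant factor of the best $s$-term error $\sigma_s(\mathbf x)_2$. Their cost, however, grows with the logarithm of the *dynamic range*
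$$R=\|\mathbf x\|_2/\sigma_s(\mathbf x)_2,$$
which is unbounded as $\mathbf x$ approaches a sparse vector. We show that one algorithm has the advantages of both.

We count exact operations: field operations and conjugation in $\mathbb C$, comparisons of reals, and radicals of nonnegative reals. The constant $\omega$ is given. Reading a sample, computing with $O(\log N)$-bit indices, and drawing a uniform sign, residue or unit modulo $N$ also have unit cost. There is no floor function on reals. Put $L=\lceil\log_2N\rceil+1$.

**Theorem 1** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $N\ge2$, $1\le s\le N$ and $0<\varepsilon\le1$, the algorithm samples $\mathbf F\mathbf x$ nonadaptively, performs at most $\varepsilon^{-2}sL^C$ operations, and lists the nonzero entries of a vector $\mathbf w$. For every fixed $\mathbf x\in\mathbb C^N$, with probability at least $1-N^{-2}$,*
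$$\|\mathbf x-\mathbf w\|_\infty\le\frac{\varepsilon\,\sigma_s(\mathbf x)_2}{3\sqrt s}\qquad\text{and}\qquad\|\mathbf x-H_s(\mathbf w)\|_2\le(1+\varepsilon)\,\sigma_s(\mathbf x)_2. \tag{1}$$

Here $H_s$ keeps $s$ largest absolute entries. In particular, $s$-sparse vectors are recovered exactly. For fixed $\varepsilon$ the cost is optimal up to the power of $L$, since the output may have $s$ entries.

Section 2 reviews earlier work, defines the algorithm and proves two preparatory lemmas. Section 3 analyzes its deterministic initial index set. Section 4 proves the recovery guarantees and extends them to unknown sparsity, noise, and grids of prime side length in any dimension. Section 5 counts the operations.

Our notation is as follows:

- $S$ is a set of indices of $s$ largest absolute entries of $\mathbf x$, and $\bar T$ is the complement of a set $T$.
- $\mathbf x_T$ is the restriction of $\mathbf x$ to $T$, $\sigma_s(\mathbf x)_p=\|\mathbf x_{\bar S}\|_p$, and $\eta=\sigma_s(\mathbf x)_1$.
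- $\|\theta\|$ is the distance from a real number $\theta$ to $\mathbb Z$.
- A polynomial $g(z)=\sum_tg_tz^t$ is identified with its coefficient vector, and its norms are those of this vector.
- For a unit $a$ modulo $N$, we write $z_j=\omega^{aj}$. These nodes are distinct, and $y_{at}=\sum_jx_jz_j^t$.
- Medians of complex numbers are taken separately on real and imaginary parts.

## 2 (HTP), Sparse Fourier Transforms and a New Selection Step

### 2.1 Previous Results

Sublinear algorithms with $\ell_2$ guarantees were developed in [GGI+02, GMS05]. For $N$ a power of two, the algorithm of [HIKP12] achieves, with constant probability, the error
$$(1+\varepsilon)\sigma_s(\mathbf x)_2+\vartheta\|\mathbf x\|_2\quad\text{in time}\quad O\big(\varepsilon^{-1}s\log(N/s)\log(N/\vartheta)\big).$$
Absorbing the second error term requires $\vartheta\lesssim1/R$. Later improvements of the sample complexity [IK14, Kap17, NSW19] assume a bound on the range. See [CL26] for recent work in arbitrary dimension.

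Exact aliasing avoids the dependence on $R$ if one may sample between the grid points [Iwe13]. Its fully discrete version again has an additive error [MZIC19]. Exact filters on the grid are used in [KVZ19] for exactly sparse vectors and sides that are powers of two. To our knowledge, no earlier algorithm attains (1) from grid samples in $s\,\mathrm{polylog}(N)$ operations for all vectors.

**Table 1** Operation counts for constant $\varepsilon$, up to powers of $\log N$

| Method | Operations | Scope |
|---|---|---|
| Prony | $s$ | exactly sparse vectors |
| [KVZ19] | $s^3$ | exactly sparse vectors, $N$ a power of two |
| [Iwe13] | $s$ | off-grid samples, error involving the $\ell_1$ tail |
| [HIKP12] | $s\log(2R)$ | relative $\ell_2$ error, $N$ a power of two |
| Theorem 1 | $s$ | relative $\ell_2$ error, all vectors and all $N$ |

**Remark 1** *The dependence on $R$ comes from leakage of the filters, which cannot simply be designed away. For prime $N$, a nonzero linear combination of $m$ samples annihilates at most $m-1$ frequencies [Tao05]. Our filters will therefore be computed from the data.*

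Several ingredients have a history. Filters computed from the data, and their zeros, are classical in spectral estimation [Cap69, TK82]. Random roots of unity are used to condition Prony's method in [GLL09], and Prony's method is combined with a sparse Fourier transform in [HKPV13]. Lagrange factors with degrees adapted to node distances appear in [LL21]. The bucket decoding in Subsection 4.3 is standard [GMS05, HIKP12]. The new results behind Theorem 1 are Proposition 1 and Theorem 2.

### 2.2 The Algorithm

Until Subsection 4.3 we assume that $\mathbf x$ is real. Set
$$J=40L,\qquad m(K)=20KL^2,\qquad m_1=m(2s),\qquad m_2=m(Jm_1),\qquad P=25m_1^3m_2N^3.$$
Thus $m_1,m_2\le sL^{O(1)}$ and $P\le N^{O(1)}$.

For a nonzero polynomial $g$, let $Z(g)\subset\mathbb Z_N$ be a set of at most $\deg g$ indices that contains every $j$ for which $g$ has a zero within distance $1/N$ of $\omega^j$. Section 5 shows how to compute such a set. For a unit $a$, consider the Hermitian Toeplitz matrix
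$$\mathbf M_a=\big(y_{a(t'-t)}\big)_{0\le t,t'<m_1}.$$

An iteration of ($\lambda$-HTP) at a level $\lambda>0$ has three steps. All random choices are uniform and independent.

**($\lambda$-HTP$_1$)** Repeat $J$ times: draw a unit $a$ and $\mathbf r\in\{\pm1\}^{m_1}$, and solve
$$(\mathbf I+\mathrm i\lambda^{-1}\mathbf M_a)\,g=\mathbf r. \tag{2}$$
Let $T$ be the union of the sets $a^{-1}Z(g)$. Then $|T|\le Jm_1$.

**($\lambda$-HTP$_2$)** Repeat $J$ times: draw a unit $a$ and compute
$$\operatorname{argmin}\Big\{\sum_{0\le t<m_2}|y_{at}-(\mathbf F\mathbf c)_{at}|^2:\ \mathbf c\in\mathbb C^N,\ \operatorname{supp}(\mathbf c)\subset T\Big\}.$$
Let $\tilde{\mathbf c}$ be the entrywise median of the real parts of these vectors, and put $\mathbf v=H_s(\tilde{\mathbf c})$.

**($\lambda$-HTP$_3$)** Draw $J$ units $a$. Let $\rho$ be the maximum of $|y_{at}-(\mathbf F\mathbf v)_{at}|$ over these units and $0\le t<m_1$.

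The level $\lambda$ is a guess for the unknown tail $\eta$. It is adjusted by bisection, starting from a solution of Prony's system
$$\sum_{t'=0}^{s}g_{t'}\,y_{t+t'}=0,\qquad 0\le t<s. \tag{3}$$

**Algorithm 1:** ($\lambda$-HTP) with bisection of the level

**Data:** the sparsity $s$ and access to $\mathbf y=\mathbf F\mathbf x$, with $\mathbf x$ real.
**Result:** an $s$-sparse vector $\mathbf v$.

1. Find a nonzero solution $g$ of (3). Apply ($\lambda$-HTP$_2$) and ($\lambda$-HTP$_3$) to $T=Z(g)$, obtaining $\mathbf v$ and $\rho_0$. If $\rho_0=0$, return $\mathbf v$.
2. Put $\lambda_k=\rho_0P^{-k}$, $\alpha=0$ and $\beta=s+2$.
3. While $\beta-\alpha>1$, let $k=\lfloor(\alpha+\beta)/2\rfloor$ and do an iteration at level $\lambda_k$, obtaining $\mathbf v'$ and $\rho'$. If $\rho'\le P\lambda_k$, set $\alpha=k$ and $\mathbf v=\mathbf v'$. Otherwise set $\beta=k$.
4. Return $\mathbf v$.

The loop runs at most $\lceil\log_2(s+2)\rceil$ times. All units can be drawn in advance, so the sampling is nonadaptive.

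### 2.3 First Results

Put $\delta=(2N)^{-10}$. Since $2^L\ge2N$, we have $e^{-0.32J}\le(5/6)^J\le\delta$. This gives two facts about $J$ independent trials, the second by Hoeffding's inequality.

- If each succeeds with probability at least $1/6$, then one of them succeeds, except with probability $\delta$.
- If each succeeds with probability at least $9/10$, then more than half succeed, except with probability $\delta$.

**Lemma 1** *If $j\ne j'$ in $\mathbb Z_N$ and $a$ is a uniform unit, then $\mathbb P(\|a(j-j')/N\|\le\theta)\le2L\theta$ for every $\theta>0$.*

*Proof.* Let $q\ge2$ be the denominator of $(j-j')/N$ in lowest terms. Reduction from the units modulo $N$ to the units modulo $q$ is a surjective homomorphism. Hence $a(j-j')/N$ equals $c/q$ modulo one, with $c$ a uniform unit modulo $q$. At most $2\theta q$ nonzero residues satisfy $\|c/q\|\le\theta$. If $q$ has $n$ distinct prime factors, Euler's function obeys
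$$\frac q{\varphi(q)}=\prod_{p\mid q}\frac p{p-1}\le\prod_{i=1}^n\frac{i+1}i=n+1\le L. \qquad\square$$

**Lemma 2** *Let $j\in T\subset\mathbb Z_N$ with $|T|\le K$. With probability at least $9/10$ over the unit $a$, there is a polynomial $\ell$ of degree at most $m(K)-2$ such that*
$$\ell(z_j)=1,\qquad \ell(z_{j'})=0\quad(j'\in T\setminus\{j\}),\qquad \|\ell\|_1\le1. \tag{4}$$

*Proof.* Fix $j'\in T\setminus\{j\}$, and put
$$\Delta=\|a(j'-j)/N\|\in[1/N,1/2],\qquad \zeta=z_{j'}/z_j,\qquad n=\lceil1/(2\Delta)\rceil\le1/\Delta.$$
The points $\zeta^{n-1}$ and $\zeta^n$ bound an arc of length $2\pi\Delta\le\pi$ that contains $-1$. Their chord therefore meets $[-1,0]$, and $0$ is a convex combination $c_0+c_1\zeta^{n-1}+c_2\zeta^n$. The polynomial
$$c_0+c_1(z/z_j)^{n-1}+c_2(z/z_j)^n$$
equals one at $z_j$, vanishes at $z_{j'}$, and has $\ell_1$ norm at most one. The product $\ell$ of these polynomials over $j'$ satisfies (4).

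By Lemma 1,
$$\mathbb E(1/\Delta)\le1+\int_1^N\frac{2L}u\,du\le2L^2.$$
Markov's inequality gives $\deg\ell\le20(K-1)L^2\le m(K)-2$ with probability at least $9/10$. $\square$

When such a polynomial exists we say that $a$ *isolates* $j$ in $T$. In that case, every $\mathbf u$ supported on $T$ satisfies $u_j=\sum_t\ell_t(\mathbf F\mathbf u)_{at}$, so that
$$|u_j|\le\max_{0\le t<m(K)}|(\mathbf F\mathbf u)_{at}|. \tag{5}$$

**Remark 2** *The polynomial $\ell$ is used only in the analysis. The other nodes may form tight clusters, so the full Vandermonde matrix need not be well conditioned.*

## 3 Uniform Index Selection via Prony's Method

The first index set has a weak guarantee that holds for all vectors at once.

**Lemma 3** *For every $\mathbf x$ and every nonzero solution $g$ of (3), the set $T=Z(g)$ satisfies $\|\mathbf x_{\bar T}\|_\infty\le N^{3s}\eta$.*

*Proof.* Entries outside $S$ are at most $\eta$ in modulus, so let $j\in S\setminus T$. Let $\ell$ be the Lagrange polynomial of degree $s-1$ that equals one at $\omega^j$ and vanishes at $\omega^{j'}$ for $j'\in S\setminus\{j\}$. Distinct $N$th roots of unity are at least $4/N$ apart. Hence $|\ell|\le(N/2)^{s-1}$ on the unit circle.

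Every zero $\zeta$ of $g$ satisfies $|\zeta-\omega^j|>1/N$. Therefore $|z-\zeta|\le(1+2N)|\omega^j-\zeta|$ for $|z|=1$. It follows that $g(\omega^j)\ne0$ and that $|g|\le(1+2N)^s|g(\omega^j)|$ on the unit circle.

System (3) implies $\sum_{j'}x_{j'}g(\omega^{j'})\ell(\omega^{j'})=0$. The only nonzero term with index in $S$ can be that of $j$. Dividing by $g(\omega^j)$ gives
$$|x_j|\le(N/2)^{s-1}(1+2N)^s\eta\le N^{3s}\eta. \qquad\square$$

**Remark 3** *An algorithm that gains a polynomial factor per iteration needs about $s$ iterations to remove a factor $N^{3s}$. Bisection needs only about $\log_2s$, but it requires a selection step that works at any valid level without first visiting the larger ones. This is the purpose of (2).*

## 4 Nonuniform Recovery via ($\lambda$-HTP)

In this section $\mathbf x$ is fixed before the random choices are made.

### 4.1 Index Selection

The next result compares each entry with the level $\lambda$ alone. The sizes of the other large entries play no role.

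**Proposition 1** *Let $\mathbf x$ be real, $\lambda>0$ and $\lambda\ge\eta$. With probability at least $1-N\delta$, the set $T$ produced by ($\lambda$-HTP$_1$) satisfies*
$$\|\mathbf x_{\bar T}\|_\infty\le12m_1^3N\lambda.$$

*Proof.* Write $m=m_1$ and $\mathbf M=\mathbf M_a$. Fix $j$ with $|x_j|>12m^3N\lambda$. Then $j\in S$, because $|x_j|>\eta$. It suffices to show that one trial selects $j$ with probability at least $1/6$, and then to take a union bound over $j$.

By Lemma 2, with probability at least $9/10$ there is a polynomial $\ell$ of degree at most $m-2$ satisfying (4) for the set $S$. Fix such an $a$. For every polynomial $p$ of degree less than $m$,
$$(\mathbf Mp)_t=\sum_{j'}x_{j'}\,p(z_{j'})\,\bar z_{j'}^{\,t}. \tag{6}$$
Since $\mathbf M$ is Hermitian, we also have
$$\|(\mathbf I+\mathrm i\lambda^{-1}\mathbf M)p\|_2^2=\|p\|_2^2+\lambda^{-2}\|\mathbf Mp\|_2^2. \tag{7}$$
In particular, (2) has a unique solution $g$, and $g\neq0$.

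*The value of $g$ at $z_j$ is small.* By (2) and (7), $\|g\|_2\le\sqrt m$ and $\|\mathbf Mg\|_2\le\lambda\sqrt m$. On the unit circle, therefore, $|g|\le m$, while $|\ell|\le1$. Equations (4) and (6) give
$$\sum_t\bar\ell_t(\mathbf Mg)_t=x_jg(z_j)+\sum_{j'\notin S}x_{j'}g(z_{j'})\overline{\ell(z_{j'})}.$$
Consequently
$$|x_j|\,|g(z_j)|\le\lambda\sqrt m+m\eta\le2m\lambda. \tag{8}$$

*The derivative of $g$ at $z_j$ is not small.* Consider $p(z)=(z-z_j)\ell(z)$. It has degree less than $m$, vanishes at all nodes of $S$, and satisfies $p'(z_j)=1$ and $\|p\|_1\le2$. By (6), every entry of $\mathbf Mp$ has modulus at most $2\eta$. By (7), the vector $\mathbf r^0=(\mathbf I+\mathrm i\lambda^{-1}\mathbf M)p$ obeys
$$\|\mathbf r^0\|_2^2\le4+4m\le9m.$$

The number $g'(z_j)$ is a linear function $\sum_tb_tr_t$ of the right-hand side of (2). This function equals one at $\mathbf r^0$, so $\|\mathbf b\|_2\ge1/(3\sqrt m)$. For random signs, $X=|\sum_tb_tr_t|^2$ satisfies $\mathbb EX=\|\mathbf b\|_2^2$ and $\mathbb EX^2\le3\|\mathbf b\|_2^4$. The Paley–Zygmund inequality yields $\mathbb P(X\ge\mathbb EX/4)\ge3/16$. With at least this probability,
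$$|g'(z_j)|\ge\frac1{6\sqrt m}. \tag{9}$$

*There is a zero near $z_j$.* Either $g(z_j)=0$, or $g'(z_j)/g(z_j)=\sum_\zeta(z_j-\zeta)^{-1}$, where the sum runs over the zeros of $g$. In both cases, (8) and (9) give a zero whose distance from $z_j$ is at most
$$m\frac{|g(z_j)|}{|g'(z_j)|}\le\frac{12m^{5/2}\lambda}{|x_j|}\le\frac1N.$$
Thus $aj\in Z(g)$ with probability at least $(9/10)(3/16)>1/6$. $\square$

### 4.2 Recovery

**Lemma 4** *Let $\mathbf x$ be real and let $T$ be a fixed set with $|T|\le Jm_1$. With probability at least $1-2N\delta$, the outputs of ($\lambda$-HTP$_2$) and ($\lambda$-HTP$_3$) satisfy*
$$\|\mathbf x-\mathbf v\|_1\le2m_2N^2\|\mathbf x_{\bar T}\|_\infty+N\eta, \tag{10}$$
$$\rho\le\|\mathbf x-\mathbf v\|_1\le2N(\rho+\eta). \tag{11}$$

*Proof.* In one least squares problem, let $\mathbf V=(z_j^t)_{0\le t<m_2,\,j\in T}$. The data are $\mathbf V\mathbf x_T+\mathbf e$ with $\|\mathbf e\|_\infty\le\|\mathbf x_{\bar T}\|_1$. For the minimizer $\mathbf c$, the vector $\mathbf V(\mathbf c-\mathbf x_T)$ is an orthogonal projection of $\mathbf e$. Its $\ell_2$ norm is thus at most
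$$\mu:=m_2N\|\mathbf x_{\bar T}\|_\infty.$$
If $a$ isolates $j$ in $T$, then (5) gives $|c_j-x_j|\le\mu$. By Lemma 2, except with probability $N\delta$, this holds in more than half of the trials for every $j\in T$. The bound is immediate outside $T$, so $\|\tilde{\mathbf c}-\mathbf x\|_\infty\le\mu$.

At most $s$ entries of $\tilde{\mathbf c}$ then exceed $\eta+\mu$ in modulus. An index discarded by $H_s$ therefore has $|x_j|\le\eta+2\mu$. Hence $\|\mathbf x-\mathbf v\|_\infty\le\eta+2\mu$, which proves (10).

The first inequality in (11) always holds. For the second, condition on $\mathbf v$ and put $\mathbf u=\mathbf x_S-\mathbf v$. This vector is $2s$-sparse. If it is nonzero then, except with probability $\delta$, one of the new units isolates the index of its largest entry in its support. By (5), $\|\mathbf u\|_\infty\le\rho+\eta$. It follows that $\|\mathbf x-\mathbf v\|_1\le N(\rho+\eta)+\eta$. $\square$

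**Theorem 2** *For every fixed $\mathbf x\in\mathbb R^N$, Algorithm 1 uses at most $\lceil\log_2(s+2)\rceil$ iterations after its initialization. With probability at least $1-(2N)^{-7}$, its $s$-sparse output satisfies*
$$\|\mathbf x-\mathbf v\|_1\le P^3\sigma_s(\mathbf x)_1.$$

*Proof.* Each step uses fresh randomness, so Proposition 1 and Lemma 4 apply conditionally on the past. There are at most $L+1\le2N$ rounds, including the initialization. Except with probability $6N^2\delta\le(2N)^{-7}$, the conclusions of Lemma 4 hold in all rounds, and that of Proposition 1 holds in all rounds with $\lambda\ge\eta$. Assume this event.

Lemma 3, (10) and (11) give $\rho_0\le P^{s+1}\eta$. If $\rho_0=0$, the result follows from (11). Otherwise $\eta>0$ and $\lambda_{s+2}\le\eta/P<\eta$.

In an iteration at a level $\lambda\ge\eta$, Proposition 1 and Lemma 4 give
$$\rho'\le\|\mathbf x-\mathbf v'\|_1\le24m_1^3m_2N^3\lambda+N\eta\le P\lambda.$$
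A rejected level is therefore smaller than $\eta$. Write $\rho$ for the residual recorded with the stored vector $\mathbf v$. The inequalities
$$\rho\le P\lambda_\alpha\qquad\text{and}\qquad\lambda_\beta<\eta$$
hold initially and are preserved by the loop. This does not require acceptance to be monotone in $\lambda$.

At the end, $\beta=\alpha+1$, so $\rho\le P^2\lambda_\beta<P^2\eta$. By (11),
$$\|\mathbf x-\mathbf v\|_1\le2N(P^2+1)\eta\le P^3\eta. \qquad\square$$

### 4.3 A Hybrid Algorithm

After Theorem 2, the residual exceeds the target error by only a polynomial factor, and fixed filters can take over. We give the standard decoding argument in full, in a form that covers all lengths and dimensions.

Let $\Gamma=\mathbb Z_q^d$, $N=q^d$ and $\chi_j(\tau)=e^{2\pi\mathrm i\langle j,\tau\rangle/q}$. A *hashing* of $\mathbf u\in\mathbb C^\Gamma$ is a random object that assigns to each $j\in\Gamma$ a bucket $b(j)$ and a gain $\gamma_j$ with $|\gamma_j|\ge1/2$. It also assigns to each shift $\tau\in\Gamma$ a vector $U(\tau)$ indexed by the buckets. It has *accuracy* $\mu$ if, for every $j$ and an independent uniform $\tau$,
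$$\mathbb P\big(|U_{b(j)}(\tau)-\gamma_ju_j\chi_j(\tau)|>\mu/100\big)\le10^{-4}. \tag{12}$$

**Lemma 5** *Consider a hashing of accuracy $\mu$ in which each $U(\tau)$ has at most $D\le N^{O(1)}$ nonzero entries, and each $b(j)$ and $\gamma_j$ costs $L^{O(1)}$ operations. From $J$ independent copies, each evaluated at $O(L^2)$ nonadaptive shifts, one can compute in $DL^{O(1)}$ further operations a vector $\mathbf u^\sharp$ with $\|\mathbf u-\mathbf u^\sharp\|_\infty\le\mu$, except with probability $2N\delta$.*

*Proof.* We first list the indices with $|u_j|>\mu$. Fix one of them. By Markov's inequality, with probability at least $0.99$ a copy has conditional failure probability at most $0.01$ in (12). Fix such a copy and put $b=b(j)$.

Let $e$ be a coordinate vector of $\Gamma$, let $\zeta=\chi_j(e)$, and let $0\le l\le l_0:=\lceil\log_2q\rceil$. With probability at least $0.98$ over $\tau$, both terms of the ratio
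$$U_b(\tau+2^le)/U_b(\tau)$$
have relative error at most $1/50$. The ratio is then within $1/20$ of $\zeta^{2^l}$. Its median $\xi_l$ over $J$ independent shifts is within $1/10$ of $\zeta^{2^l}$, except with probability $\delta$. Undefined ratios are set to zero. There are at most $3L$ pairs $(e,l)$.

Start from $\xi_{l_0}/|\xi_{l_0}|$ and take successive square roots, choosing the one nearer to $\xi_l$ for $l=l_0-1,\dots,0$. The angular error is initially below $0.11$ and is halved at each step. Rounding to the nearest $q$th root of unity gives $\zeta$. Doing so for each $e$ determines $j$.

Apply this procedure to every bucket that is nonzero at some evaluated shift, skipping those for which it is undefined. Each copy lists $j$ with probability at least $0.99-3L\delta>1/6$. Except with probability $N\delta$, the combined list contains all indices with $|u_j|>\mu$. Its size is at most $DL^{O(1)}$.

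To estimate $u_j$, take the median of $U_{b(j)}(\tau)/(\gamma_j\chi_j(\tau))$ over the $J$ copies, with one independent shift for each. By (12), all $N$ such medians are within $\mu$ of their targets, except with probability $N\delta$. Compute them for the listed indices only, and set the other entries of $\mathbf u^\sharp$ to zero. $\square$

*Proof of Theorem 1.* We prove (1) here and count the operations in Section 5. If $s/\varepsilon^2>N$, use a full fast Fourier transform. Otherwise put $\sigma=\sigma_s(\mathbf x)_2$ and $\mu=\varepsilon\sigma/(3\sqrt s)$.

The real and imaginary parts of $\mathbf x$ have samples $(y_t+\overline{y_{-t}})/2$ and $(y_t-\overline{y_{-t}})/(2\mathrm i)$. Apply Theorem 2 to both. Except with probability $2(2N)^{-7}$, we obtain a $2s$-sparse vector $\mathbf v$ such that $\mathbf u=\mathbf x-\mathbf v$ satisfies
$$\|\mathbf u\|_2\le2P^3\sqrt N\,\sigma\le N^{C_0}\sigma, \tag{13}$$
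where $C_0$ is absolute. Condition on such a $\mathbf v$. The set $S'=S\cup\operatorname{supp}(\mathbf v)$ has at most $3s$ elements, and $\|\mathbf u_{\overline{S'}}\|_2\le\sigma$.

For a large absolute integer $C_1$, let
$$B=\lceil C_1sL/\varepsilon^2\rceil,\qquad G(z)=\Big(\frac1B\sum_{0\le t<B}z^t\Big)^{C_1L}.$$
Let $D$ be the power of two in $[8\deg G,16\deg G)$, and note that $D\ge B$. On the unit circle, $|G|\le1$. The geometric sum formula gives $|G(e^{2\pi\mathrm i\theta})|\le2^{-C_1L}$ for $\|\theta\|\ge1/B$. The coefficients of $G$ are nonnegative with sum one, so $|G(e^{2\pi\mathrm i\theta})-1|\le\pi/8$ for $\|\theta\|\le1/(2D)$.

Draw a unit $a$ and define, for $b\in\mathbb Z_D$,
$$U_b(\tau)=\sum_tG_t\,e^{-2\pi\mathrm ibt/D}(\mathbf F\mathbf u)_{\tau+at}=\sum_{j}u_j\,G(z_je^{-2\pi\mathrm ib/D})\,\omega^{j\tau}. \tag{14}$$
Choose $b(j)$ with $\|aj/N-b(j)/D\|\le1/(2D)$, and put $\gamma_j=G(z_je^{-2\pi\mathrm ib(j)/D})$. Then $|\gamma_j|\ge1/2$.

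Say that $j'\ne j$ collides with $j$ if $\|a(j'-j)/N\|\le2/B$. By Lemma 1, this has probability at most $4L/B$. An index $j'\neq j$ that does not collide has gain at most $2^{-C_1L}$ in the bucket $b(j)$. Let $E$ be the event that no index of $S'\setminus\{j\}$ collides with $j$. Its complement has probability at most $12sL/B\le12/C_1$. Parseval's identity in $\tau$ and (13) give
$$\mathbb E\Big[\mathbf 1_E\,|U_{b(j)}(\tau)-\gamma_ju_j\omega^{j\tau}|^2\Big]\le\Big(\frac{4L}B+4^{-C_1L}N^{2C_0}\Big)\sigma^2\le\Big(\frac{36}{C_1}+9N^{2C_0+1-2C_1}\Big)\mu^2.$$
For $C_1$ large enough, Markov's inequality proves (12). If $\sigma=0$, then $\mathbf u=\mathbf 0$ and (12) is trivial.

Lemma 5 now yields $\mathbf w=\mathbf v+\mathbf u^\sharp$ with $\|\mathbf x-\mathbf w\|_\infty\le\mu$. The total failure probability is at most $2(2N)^{-7}+2N\delta\le N^{-2}$.

Finally, let $T$ be the set of $s$ indices kept by $H_s(\mathbf w)$. Match $S\setminus T$ with $T\setminus S$. Each $j\in S\setminus T$ and its partner $j'$ satisfy $|x_j|\le|x_{j'}|+2\mu$. Hence $\|\mathbf x_{\bar T}\|_2\le\sigma+2\sqrt s\,\mu$, and
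$$\|\mathbf x-H_s(\mathbf w)\|_2\le\sigma+3\sqrt s\,\mu=(1+\varepsilon)\sigma. \qquad\square$$

### 4.4 Consequences

The doubling rule of [Bou14] removes the need to fix the sparsity in advance.

**Corollary 1** *Let $\mathbf y=\mathbf F\mathbf x+\mathbf e$, where $\mathbf x,\mathbf e\in\mathbb C^N$ are fixed before sampling. For $1\le n\le L$, let $\mathbf x^n$ be the thresholded output of Theorem 1 at sparsity $f(n)=\min\{2^{n-1},N\}$. The first $n$ outputs cost $O(\varepsilon^{-2}f(n)L^C)$ operations in total. With probability at least $1-1/N$, for all $n$,*
$$\|\mathbf x-\mathbf x^n\|_2\le(1+\varepsilon)\,\sigma_{f(n)}(\mathbf x)_2+(2+\varepsilon)\,\|\mathbf e\|_2/\sqrt N.$$

*Proof.* Apply Theorem 1 to $\mathbf x+\mathbf F^{-1}\mathbf e$. We have $\|\mathbf F^{-1}\mathbf e\|_2=\|\mathbf e\|_2/\sqrt N$, and $\sigma_s(\cdot)_2$ is $1$-Lipschitz. Sum the costs and the failure probabilities, using $L\le N$. $\square$

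**Corollary 2** *Theorem 1 also holds for the Fourier transform on $\mathbb Z_p^d$, with $N=p^d$, for every prime $p$ and every dimension $d$.*

*Proof.* Keep $\sigma$ and $\mu$ as above, and let $k=\lceil C_2s/\varepsilon^2\rceil$ for a large absolute $C_2$. If $k\ge N$, use a full transform. Otherwise choose $r\ge0$ with $p^r\le k<p^{r+1}$, and put $k'=\lfloor k/p^r\rfloor$. Then $p^rk'\ge k/2$.

Draw a uniform linear map $h:\mathbb Z_p^d\to\mathbb Z_p^r\times\mathbb Z_p$ and set
$$X_{b,c}(\tau)=\sum_{h(j)=(b,c)}x_j\chi_j(\tau).$$
The transform of $X(\tau)$ at $(t',t)$ is the sample $y_{\tau+h^\top(t',t)}$. For each $t$, one inverse transform on $\mathbb Z_p^r$ therefore gives the $t$th sample of every row $X_{b,\cdot}(\tau)$.

Apply Theorem 1 to all rows, with length $p$, sparsity $k'$, accuracy parameter one, and common random choices. If $p\le200$, compute the rows exactly instead. Let $U(\tau)$ be the array of the resulting vectors $\mathbf w$. It costs $kL^{O(1)}$ operations.

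We check (12) with buckets $h(j)$ and gains one. Fix $j$. Another index falls in its row with probability $p^{-r}$, and in its bucket with probability $p^{-r-1}<1/k$. Except with probability $3s/k$, fewer than $k'$ indices of $S\setminus\{j\}$ fall in its row and none falls in its bucket.

By Parseval's identity, the indices outside $S\cup\{j\}$ contribute an expected squared norm of at most $p^{-r}\sigma^2$ to this row, and at most $\sigma^2/k$ to this bucket. On the event just described, the norm of their contribution to the row bounds its best $k'$-term error. The first inequality in (1) and Markov's inequality thus bound the probability in (12) by
$$\frac{3s}k+200^{-2}+O\Big(\frac{s}{k\varepsilon^2}\Big).$$
This is at most $10^{-4}$ for large $C_2$. Lemma 5 and the last paragraph of the proof of Theorem 1 complete the argument. $\square$

## 5 Operation Count

We use three published results. Their bounds do not depend on the sizes of the input numbers or on condition numbers.

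- **(F1)** [BGY80] A nonsingular Toeplitz system of order $n$ can be solved in $O(n\log^2 2n)$ operations. The same bound holds for a linearized Padé problem of order $n$. In particular, a nonzero solution of (3) costs $O(s\log^2 2s)$ operations.
- **(F2)** [Pan01] Each of the following costs $O(n\log^2 2n)$ operations: multiplying or shifting polynomials of degree $n$, expanding a product of $n$ linear factors, applying a Vandermonde matrix $(z_j^t)$ with at most $n$ rows and columns, and solving a square system of this form with distinct nodes.
- **(F3)** [Pan96] If all zeros of a polynomial of degree $n$ lie in the closed unit disc, they can be approximated within $2^{-b}$, $b\ge1$, in $O(n\log^{O(1)}(2nb))$ operations.

**Computing $Z(g)$.** Let $n=\deg g$. If $n=0$, take $Z(g)=\emptyset$. Otherwise, one fast Fourier transform of length greater than $n$ finds, by Parseval's identity, a point $\xi$ on the unit circle with $|g(\xi)|\ge\|g\|_2$.

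For $|z|\le1+1/n$ we have $|g'(z)|\le4n^{3/2}\|g\|_2$. So $g$ has no zero within distance $\kappa=1/(5n^2)$ of $\xi$. The polynomial $w^ng(\xi+\kappa/w)$, obtained by (F2), has its zeros $w=\kappa/(\zeta-\xi)$ in the unit disc, where $\zeta$ runs over the zeros of $g$.

If $|\zeta|\le2$, then $|w|\ge\kappa/3$. Hence (F3), with $b=O(\log(nN))$, determines all such $\zeta$ within $1/(2N)$. Map the nonzero approximations back, and round each to a nearest $N$th root of unity by bisection on the argument. These roots are at least $4/N$ apart, so their indices form a valid set $Z(g)$.

**Step ($\lambda$-HTP$_1$).** The matrix in (2) is Toeplitz and, by (7), nonsingular. By (F1) and the preceding procedure, the step costs $m_1L^{O(1)}$ operations.

**Step ($\lambda$-HTP$_2$).** Expand $p(z)=\prod_{j\in T}(z-z_j)$. Let $\mathbf Q$ have as rows the coefficient vectors of $z^tp(z)$ for $0\le t<m_2-|T|$. It has full row rank and $\mathbf Q\mathbf V=\mathbf 0$, so its kernel is the range of $\mathbf V$. The orthogonal projection onto that range is
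$$\mathbf I-\mathbf Q^*(\mathbf Q\mathbf Q^*)^{-1}\mathbf Q.$$
Products with $\mathbf Q$ and $\mathbf Q^*$ are convolutions, and $\mathbf Q\mathbf Q^*$ is a positive definite Toeplitz matrix. We project the data by (F1), and recover the minimizer from the first $|T|$ entries of the projection by (F2). The step costs $m_2L^{O(1)}$ operations.

**Step ($\lambda$-HTP$_3$) and the hybrid stage.** By (F2), the values
$$(\mathbf F\mathbf v)_{\tau+at}=\sum_j(v_j\omega^{j\tau})z_j^t,\qquad 0\le t<n,$$
are computed exactly in $(n+s)L^{O(1)}$ operations for every $n\le N^{O(1)}$. This gives the residual $\rho$ and the samples of $\mathbf F\mathbf u=\mathbf y-\mathbf F\mathbf v$ in (14). One transform of length $D\le\varepsilon^{-2}sL^{O(1)}$ then gives $U(\tau)$. Each gain $\gamma_j$ costs $O(L)$ operations, by the geometric sum formula and repeated squaring.

Algorithm 1 has $O(L)$ rounds, and Lemma 5 uses $O(L^3)$ vectors $U(\tau)$. The total is $\varepsilon^{-2}sL^{O(1)}$ operations for every input and every outcome of the random choices. All sample positions are fixed by those choices in advance. This completes the proof of Theorem 1.

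## 6 Conclusion

For Fourier measurements, stable sparse recovery is possible at an arithmetic cost that is nearly linear in $s$ and independent of the shape of the vector. The selection step detects all entries polynomially above a valid noise level at once. A suitable level can then be found by bisection, in about $\log_2s$ iterations.

The guarantee is nonuniform, and it concerns the samples chosen by the algorithm rather than an arbitrary matrix with the restricted isometry property. We have counted exact operations and make no claim about bit complexity or floating-point stability. The power of $\log N$ has not been optimized. We do not know whether the same cost is attainable with a uniform guarantee, or on multidimensional grids of composite side length.

## References

- [BFH16] J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.*, 41:412–435, 2016.
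- [BGY80] R. P. Brent, F. G. Gustavson, and D. Y. Y. Yun. Fast solution of Toeplitz systems of equations and computation of Padé approximants. *J. Algorithms*, 1:259–295, 1980.
- [Bou14] J.-L. Bouchot. A generalized class of hard thresholding algorithms for sparse signal recovery. In *Approximation Theory XIV: San Antonio 2013*. Springer, 2014.
- [Cap69] J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, 57:1408–1418, 1969.
- [CL26] M. Cheraghchi and J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334, 2026.
- [Fou11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 49:2543–2563, 2011.
- [GGI+02] A. C. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, and M. Strauss. Near-optimal sparse Fourier representations via sampling. In *STOC*, 2002.
- [GLL09] M. Giesbrecht, G. Labahn, and W.-s. Lee. Symbolic-numeric sparse interpolation of multivariate polynomials. *J. Symbolic Comput.*, 44:943–959, 2009.
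- [GMS05] A. C. Gilbert, S. Muthukrishnan, and M. Strauss. Improved time bounds for near-optimal sparse Fourier representations. In *Wavelets XI*, Proc. SPIE, 2005.
- [HIKP12] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In *STOC*, 2012.
- [HKPV13] S. Heider, S. Kunis, D. Potts, and M. Veit. A sparse Prony FFT. In *SampTA*, 2013.
- [IK14] P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. In *FOCS*, 2014.
- [Iwe13] M. A. Iwen. Improved approximation guarantees for sublinear-time Fourier algorithms. *Appl. Comput. Harmon. Anal.*, 34:57–82, 2013.
- [Kap17] M. Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. In *FOCS*, 2017.
- [KVZ19] M. Kapralov, A. Velingker, and A. Zandieh. Dimension-independent sparse Fourier transform. In *SODA*, 2019.
- [LL21] W. Li and W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. *Appl. Comput. Harmon. Anal.*, 51:118–156, 2021.
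- [MZIC19] S. Merhi, R. Zhang, M. A. Iwen, and A. Christlieb. A new class of fully discrete sparse Fourier transforms: faster stable implementations with guarantees. *J. Fourier Anal. Appl.*, 25:751–784, 2019.
- [NSW19] V. Nakos, Z. Song, and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. In *FOCS*, 2019.
- [Pan96] V. Y. Pan. Optimal and nearly optimal algorithms for approximating polynomial zeros. *Comput. Math. Appl.*, 31(12):97–138, 1996.
- [Pan01] V. Y. Pan. *Structured Matrices and Polynomials: Unified Superfast Algorithms*. Birkhäuser, 2001.
- [Tao05] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.*, 12:121–127, 2005.
- [TK82] D. W. Tufts and R. Kumaresan. Estimation of frequencies of multiple sinusoids: making linear prediction perform like maximum likelihood. *Proc. IEEE*, 70:975–989, 1982.
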